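# Asymptotic equivalence of high-dimensional varying coefficient models and Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

De-biased estimators turn a few coefficients of a high-dimensional regression into approximately Gaussian observations. We ask when this can be done for all $p$ coefficient functions of a varying coefficient model at once, in total variation and without loss of information. The errors are standard normal and the design distribution is known. The index density is bounded above and below. Given the index, the covariate vector is uniformly sub-Gaussian and well conditioned, with otherwise arbitrary dependence. At most $s$ coefficient functions are nonzero, and they lie in a Hölder ball of smoothness $\alpha>1/2$. For polynomial $p$, we prove that the model is asymptotically equivalent to $p$-variate Gaussian white noise up to sparsity $n^{1/2-1/(2\alpha+1)}$. This threshold is sharp up to logarithms for every such design. We also determine the threshold, up to powers of $\log n$, when $n^{1/(2\alpha+1)}\le\log p=o(n)$ and $s\to\infty$. In that range, an $L_2$ rate of estimation faster than $n^{-1/4}$ does not guarantee equivalence. For intermediate $p$ our two bounds do not match.

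**Keywords**: high-dimensional data; varying coefficient models; bias correction; Le Cam distance; Gaussian coupling.

## 1 Introduction

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. observations from

$$Y_i=\sum_{j=1}^p g_j(Z_i)X_{i,j}+\epsilon_i, \tag{1}$$

where $Z_i\in[0,1]$ has density $f$, $X_i\in\mathbb R^p$, and $\epsilon_i\sim \mathrm N(0,1)$ is independent of $(X_i,Z_i)$. At most $s$ components of $g=(g_1,\dots,g_p)^T$ are nonzero, and $p$ may be much larger than $n$. Put $\Sigma(z):=\mathrm E(X_1X_1^T|Z_1=z)$ and $\Gamma(z):=f(z)\Sigma(z)$.

Honda [11] extended the de-biased Lasso of [22, 25] to (1), in order to make inference on every covariate without selecting variables. Under sparsity conditions on a precision matrix, he justified a Gaussian approximation for any fixed number of coefficient functions. The ideal outcome of this program would be an observation of

$$dU(z)=g(z)\,dz+n^{-1/2}\Gamma(z)^{-1/2}\,dW(z),\qquad z\in[0,1], \tag{2}$$

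where $W$ is a standard Brownian motion in $\mathbb R^p$. In (2), all $p$ functions are observed with no shrinkage bias and no spline approximation error, and the joint law of the noise is known.

We show that, for a known sub-Gaussian design, (1) and (2) can be transformed into each other with vanishing error in total variation. For $\alpha$-smooth functions, $\alpha>1/2$, a sufficient condition is

$$(\log n)^6\,s^2\,\big(n^{1/(2\alpha+1)}+\log p\big)\Big(\frac{\log (np)}{n}\Big)^{2\alpha/(2\alpha+1)}\to0. \tag{3}$$

This condition is necessary, up to powers of $\log n$, in two ranges. The first contains the polynomial dimensions of [11]. The second is the ultra-high dimensional range $n^{1/(2\alpha+1)}\le\log p=o(n)$ with $s\to\infty$.

For a single regression function, equivalence with white noise is due to Brown and Low [3]. Random designs are treated in [2, 18], and the case $p=1$, $X_i\equiv1$ of our theorem has their smoothness threshold $1/2$. In high dimensions, [1, 12] study de-biasing under Gaussian designs, and [16] uses an approximate reduction to a normal means model for variable selection. For model (1), see [13] for estimation rates and [14] for confidence bands. These high-dimensional results concern particular statistics or losses and do not compare the experiments.

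The main difficulty is to couple the score with a Gaussian process when $p\gg n$. Conditioning on the design does not achieve this, since the conditional covariance of the score has rank at most $n$. The Wasserstein bounds of [6, 7, 19, 24] cover bounded vectors or vectors with fourth moments, and [19] controls many projections by one coupling. Under such assumptions alone, however, the error per direction must grow with the dimension [24]. The bound in [5] avoids this growth by assuming a Poincaré inequality. We construct a coupling for the function-valued score of (1) whose error in each direction does not depend on $p$. It needs no independence between covariates and no smoothness of their law in $z$.

Section 2 describes the two experiments and the transformation. Section 3 states the results and Section 4 proves them. Three lemmas and a proposition on pilot estimators are proved in the Supplement.

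We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For $u,v:[0,1]\to\mathbb R^p$, let $\|u\|_2^2:=\int|u|^2$ and $\langle u,v\rangle_\Gamma:=\int u^T\Gamma v$. Total variation, relative entropy and mutual information are denoted by TV, KL and $\mathrm I(\cdot\,;\cdot)$. The letter $G$ denotes a standard normal vector, independent of the variables to which it is added. Constants $c$, $C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $n$, $p$ or $s$.

## 2 The de-biasing transformation

• **The two experiments**: Let $\mathcal R_n$ and $\mathcal W_n$ be the experiments (1) and (2). For experiments $\mathcal E=(P_g)$ and $\mathcal F=(Q_g)$, put

$$\delta(\mathcal E,\mathcal F):=\inf_{\mathsf K}\sup_g \mathrm{TV}(\mathsf KP_g,Q_g),\qquad \Delta(\mathcal E,\mathcal F):=\delta(\mathcal E,\mathcal F)\vee\delta(\mathcal F,\mathcal E),$$

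where $\mathsf K$ ranges over Markov kernels. If $\Delta\to0$, every procedure in one experiment has a counterpart in the other whose risk differs by $o(1)$, uniformly in $g$ and in losses with values in $[0,1]$.

• **Scores**: For sample size $m$, the log-likelihood ratios of a parameter $u$ against $0$ are

$$\ell_u=S_m(u)-\frac12\sum_{i=1}^m\{X_i^Tu(Z_i)\}^2,\qquad \ell'_u=N_m(u)-\frac m2\|u\|_\Gamma^2. \tag{4}$$

Under the parameter $0$, $S_m(u)=\sum_{i\le m}\epsilon_iX_i^Tu(Z_i)$, and $N_m$ is a centered Gaussian process with the same covariance $m\langle u,v\rangle_\Gamma$.

• **Kernels from couplings**: Let $\mathbb P$ be a coupling of the two observations under the parameter $0$, and take its conditional distributions as kernels. The marginals of $e^{\ell_u}\mathbb P$ are the regression law and its image under one kernel. The marginals of $e^{\ell'_u}\mathbb P$ are the white noise law and its image under the other. Hence the error of either kernel at $u$ is at most the Hellinger distance

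$$H_u:=\big\{\mathrm E(e^{\ell_u/2}-e^{\ell'_u/2})^2\big\}^{1/2}. \tag{5}$$

Moreover, $H_u^2$ is subadditive over independent products.

• **The transformation**: We compute a pilot $\widehat g$ from one half of the sample and form residuals in the other half. We group these residuals by the value of $Z_i$, and divide each group into blocks that carry little information about $g-\widehat g$. Each block is replaced by white noise drawn from a coupling, and then $\widehat g$ is added back. Finally, the resulting white noise supplies a pilot for transforming the first half.

This is a one-step bias correction whose score is replaced by a coupled Gaussian process. The use of (5), the two-stage localization and the spatial partition follow [8, 17].

## 3 Theoretical results

• **Basic assumptions**: The design distribution is known and may change with $n$. The constants $K$, $\alpha$ and $C_g$ are fixed, and $1\le s\le p$.

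**Assumption D** For all $z\in[0,1]$ and all unit vectors $v$,

$$K^{-1}\le f(z)\le K,\qquad v^T\Sigma(z)v\ge K^{-1},\qquad \mathrm E[\exp\{(v^TX_1)^2/K\}\,|\,Z_1=z]\le2.$$

It follows that $K^{-2}I\preceq\Gamma(z)\preceq K^2I$. Intercepts and discrete covariates are allowed. Assumption VC of [11] implies Assumption D when the conditional mean of $X_1$ has bounded Euclidean norm.

**Assumption G** Let $\alpha>1/2$ and let $r$ be the largest integer less than $\alpha$. The parameter set $\mathcal G$ consists of all $g$ with at most $s$ nonzero components such that $\sup|g_j|\le C_g$ and $|g_j^{(r)}(z)-g_j^{(r)}(z')|\le C_g|z-z'|^{\alpha-r}$.

• **Results on the score**: Call a random vector $\xi$ *1-sub-Gaussian* if $\mathrm E e^{v^T\xi}\le e^{|v|^2/2}$ for all $v$. Such a vector is centered, and $\mathrm{Cov}(\xi)\preceq I$. We need an entropy bound for summands that act on different subspaces and at different scales.

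**Proposition 1** *Let $\xi_1,\dots,\xi_k\in\mathbb R^p$ be independent and 1-sub-Gaussian. Let $\Phi_i$ be $d\times p$ matrices with $\sum_i\Phi_i\Phi_i^T\preceq bI$, where $b\ge1$. Put $S:=\sum_i\Phi_i\xi_i$, $V:=\mathrm{Cov}(S)$ and $M_i:=\Phi_i^T\Phi_i$. There is an absolute constant $C$ such that, for every integer $J\ge1$,*

$$\mathrm{KL}\big(S+G\,\|\,\mathrm N(0,I+V)\big)\le Cb\sum_i\big(J^2\operatorname{tr}M_i^2+2^{-J}\operatorname{tr}M_i\big).$$

Put $\beta:=\alpha\wedge1$. For an interval $A$ of length $|A|$, define

$$\rho_A(u):=\sup_{A}|u|+|A|^\beta\sup_{z\ne z'\in A}\frac{|u(z)-u(z')|}{|z-z'|^\beta}.$$

**Proposition 2** *Under Assumption D, for every $m$ and $p$ there is a coupling of $(X_i,Z_i,\epsilon_i)_{i\le m}$ with $N_m$ such that, for all $u:[0,1]\to\mathbb R^p$,*

$$\mathrm E\{S_m(u)-N_m(u)\}^2\le C\log^5(2m)\,\rho_{[0,1]}(u)^2.$$

*The constant depends only on $K$ and $\beta$.*

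• **Local results**: Divide $[0,1]$ into $L:=\lceil n^{1/(2\alpha+1)}\rceil$ equal intervals $A_k$, and write $\rho_k:=\rho_{A_k}$. Define

$$\eta_\infty:=s\Big(\frac{\log(np)}n\Big)^{2\alpha/(2\alpha+1)},\qquad \eta_2:=\frac{s(L+\log p)}n,$$

$$\mathcal U(C_1):=\Big\{u:\ \max_k\rho_k(u)^2\le C_1\eta_\infty,\quad \frac1L\sum_k\rho_k(u)^2\le C_1\eta_2\Big\}.$$

Condition (3) says that $(\log n)^6n\eta_2\eta_\infty\to0$. Elements of $\mathcal U(C_1)$ need not be sparse.

**Proposition 3** *Suppose that Assumption D and (3) hold, and fix $C_1$. On the parameter set $\mathcal U(C_1)$, for large $n$ and all $n'\le n$,*

$$\Delta(\mathcal R_{n'},\mathcal W_{n'})^2\lesssim(\log n)^6n\eta_2\eta_\infty+n^{-1}.$$

**Proposition 4** *Suppose that Assumptions D and G hold, $s\log(np)=o(\sqrt n)$ and $n/3\le n'\le n$. In each of $\mathcal R_{n'}$ and $\mathcal W_{n'}$ there is an estimator $\widehat g$, taking countably many values, such that for some constant $C_1$,*

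$$\inf_{g\in\mathcal G}\mathrm P_g\{g-\widehat g\in\mathcal U(C_1)\}\to1.$$

• **Main results**: The parameter set is now $\mathcal G$.

**Theorem 1** *Under Assumptions D and G and condition (3), $\Delta(\mathcal R_n,\mathcal W_n)\to0$.*

**Theorem 2** *Under Assumptions D and G, $\delta(\mathcal W_n,\mathcal R_n)\to1$ in each of the following cases.*

*(a) $s\ge n^{1/2-1/(2\alpha+1)}\log n$.*

*(b) $s\to\infty$, $\log p/\log n\to\infty$, $\log p=o(n)$, and $s^2(\log p)(n^{-1}\log p)^{2\alpha/(2\alpha+1)}\to\infty$.*

Theorem 2 holds for every design that satisfies Assumption D. Comparing exponents gives the following boundary.

**Corollary 1** *Under Assumptions D and G, let $s=n^{a+o(1)}$ and $\log p=n^{b+o(1)}$, where $a>0$ and either $b=0$ or $1/(2\alpha+1)\le b<1$. Put*

$$a^*:=\begin{cases}\dfrac12-\dfrac1{2\alpha+1},& b=0,\\[2mm] \dfrac12-b-\dfrac{1-b}{4\alpha+2},& b\ge\dfrac1{2\alpha+1}.\end{cases}$$

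*Then $\Delta(\mathcal R_n,\mathcal W_n)\to0$ if $a<a^*$, and $\Delta(\mathcal R_n,\mathcal W_n)\to1$ if $a>a^*$.*

In the second range, take $a^*<a<1/2-b$. By Proposition 4, $g$ can be estimated in $L_2$ at rate $o(n^{-1/4})$ in both experiments, yet their distance tends to one. The cause is that weak signals in many covariates can concentrate on one short interval of the index.

• **Inference on all the coefficient functions**: Let $B(z)$ be any finite spline basis. Let $\Theta$ be the inverse of the second moment matrix of $X_1\otimes B(Z_1)$, and let $\beta^*$ be the population least squares coefficient of $Y_1$ on this vector.

**Corollary 2** *Under the conditions of Theorem 1, there is a randomized estimator $\widehat b$ based on (1) such that*

$$\sup_{g\in\mathcal G}\mathrm{TV}\big(\text{law of }\widehat b,\ \mathrm N(\beta^*,n^{-1}\Theta)\big)\to0.$$

Indeed, $\Theta\int\{\Gamma(z)\,dU(z)\}\otimes B(z)$ has exactly this normal law in (2), and we apply the same statistic to the transformed data.

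In (2), the joint law of those $U_j$ for which $g_j\equiv0$ does not depend on the remaining functions. Thus any simultaneous test or confidence band calibrated in (2) transfers to (1), with error probabilities changed by $o(1)$.

**Remark 1** For $\alpha=3$ and polynomial $p$, the boundary is $s=n^{5/14}$. The conditions used in [11] for inference on $\|g_j\|_2$ imply $s=o(n^{1/6})$, and they also restrict the sparsity of $\Theta$. Our result does not contain that of [11], whose estimator is computable and does not use the design distribution. Our kernels use that distribution, and we give no efficient algorithm for them.

**Remark 2** For $0<b<1/(2\alpha+1)$, Theorems 1 and 2 both apply, but their exponents differ. Also, Theorem 2 rules out simulating the regression from white noise. It does not rule out simulation in the opposite direction.

## 4 Proofs of theoretical results

We use three lemmas, which are proved in the Supplement.

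**Lemma 1** *Let $\xi$ be 1-sub-Gaussian, let $F$ be a random element, let $G$ be independent of $(\xi,F)$, and put $M:=\Phi^T\Phi$. Then*

*(a) $\mathrm E|\mathrm E(\xi|F)|^2\le2\,\mathrm I(F;\xi)$;*

*(b) $\mathrm I(F;\Phi\xi+G)\le\frac18\mathrm I(F;\xi)+\frac54\operatorname{tr}M^2$.*

**Lemma 2** *Let $\xi$ be 1-sub-Gaussian, $M:=\Phi^T\Phi$ and $J\ge1$. There are a centered vector $r(\xi)$, a matrix $A(\xi)$ and a vector $q(\xi,G)$ such that*

$$\mathrm E(\xi\,|\,\Phi\xi+G)=\mathrm E\{r(\xi)+A(\xi)G+q(\xi,G)\,|\,\Phi\xi+G\}. \tag{6}$$

*They satisfy $\mathrm E(q|\xi)=0$, $\mathrm E(qG^T|\xi)=0$ and*

$$\mathrm E|\Phi r|^2+\mathrm E\|\Phi A\|_F^2+\mathrm E|q|^2\lesssim J^2\operatorname{tr}M^2+2^{-J}\operatorname{tr}M.$$

Let $\mathcal H_l$ be the space of $\mathbb R^p$-valued functions that are constant on each of the $2^l$ dyadic intervals of length $2^{-l}$. Let $\Pi_l$ be the $L_2$ projection onto $\mathcal H_l$, and put

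$$\|u\|_*^2:=\|u\|_2^2+\sum_{l\ge0}2^l\|u-\Pi_lu\|_2^2.$$

Then $\|\Pi_lu\|_*\le\|u\|_*$. Since $\beta>1/2$, we also have $\|u\|_*\lesssim\rho_{[0,1]}(u)$.

**Lemma 3** *If $e_1,\dots,e_d$ are orthonormal in $L_2([0,1];\mathbb R^p)$ and $P(z):=\sum_ae_a(z)e_a(z)^T$, then $\int\operatorname{tr}P(z)^2\,dz\le32\sum_a\|e_a\|_*^2$.*

**Proof of Proposition 1)** We pass from a Stein-type identity to Fisher information and then to entropy, as in [15].

Put $Y:=S+G$ and $\tau^2:=\sum_i(J^2\operatorname{tr}M_i^2+2^{-J}\operatorname{tr}M_i)$. Apply Lemma 2 to each $(\xi_i,\Phi_i)$. Multiplying (6) by $(\Phi_i\xi_i+G)^T$ and taking expectations gives

$$\mathrm{Cov}(\xi_i)\Phi_i^T=\mathrm E(r_i\xi_i^T)\Phi_i^T+\mathrm EA_i.$$

The other summands are independent of $(\xi_i,G)$, so (6) remains valid when we condition on $Y$ instead. Hence $R:=\mathrm E(S-VG\,|\,Y)$ is the conditional expectation, given $Y$, of

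$$\sum_i\Phi_ir_i+\sum_i\Phi_i(A_i-\mathrm EA_i)G+\sum_i\Phi_iq_i-\sum_i\mathrm E(\Phi_ir_i\xi_i^T)\Phi_i^TG.$$

By independence, the first two sums have second moments $O(\tau^2)$. For the other two, the assumption $\sum_i\Phi_i\Phi_i^T\preceq bI$ gives

$$\Big|\sum_i\Phi_iq_i\Big|^2\le b\sum_i|q_i|^2,\qquad \Big\|\sum_iD_i\Phi_i^T\Big\|_F^2\le b\sum_i\|D_i\|_F^2$$

for arbitrary matrices $D_i$. Since $\mathrm{Cov}(\xi_i)\preceq I$, we have $\|\mathrm E(\Phi_ir_i\xi_i^T)\|_F^2\le\mathrm E|\Phi_ir_i|^2$. Therefore $\mathrm E|R|^2\lesssim b\tau^2$.

The score function of $Y$ is $-\mathrm E(G|Y)$, and $Y=R+(I+V)\mathrm E(G|Y)$. Thus the Fisher information of $Y$ relative to the normal law with the same covariance is

$$\mathcal J(Y)=\mathrm E|(I+V)^{-1}R|^2\lesssim b\tau^2.$$

For $t\ge1$, apply this bound with $t^{-1/2}\Phi_i$ in place of $\Phi_i$ and rescale. We obtain $\mathcal J(S+\sqrt t\,G)\lesssim b\tau^2t^{-2}$. The relative entropy of $S+\sqrt t\,G$ with respect to its matching normal law is at most $\frac12\log\det(I+V/t)$, which tends to zero. De Bruijn's identity now gives

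$$\mathrm{KL}\big(S+G\,\|\,\mathrm N(0,I+V)\big)=\frac12\int_1^\infty\mathcal J(S+\sqrt t\,G)\,dt\lesssim b\tau^2. \qquad\square$$

**Proof of Proposition 2)** We first replace $k$ observations in the presence of independent white noise $N_t$, where $1\le k\le t\le m$. Choose $l$ with $t/2<2^l\le t$.

*Step 1: entropy of a projection.* Let $e_1,\dots,e_d\in\mathcal H_l$ be $L_2$-orthonormal. Let $\kappa_d$ be the relative entropy of $\{(S_k+N_t)(e_a)\}_{a\le d}$ with respect to $\{N_{k+t}(e_a)\}_{a\le d}$. We claim that

$$\kappa_d\lesssim\frac{\log^3(2t)}t\sum_{a\le d}\|e_a\|_*^2. \tag{7}$$

Let $\Psi(z)$ have rows $e_a(z)^T$, and put $\Omega:=(\langle e_a,e_{a'}\rangle_\Gamma)_{a,a'}$. Condition on all the $(Z_i,|\epsilon_i|)$. For a constant $C_0=C_0(K)$, the vectors $\xi_i:=\operatorname{sign}(\epsilon_i)X_i/C_0$ are then independent and 1-sub-Gaussian. After multiplication by $(t\Omega)^{-1/2}$, the projection of $S_k+N_t$ becomes

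$$\sum_{i\le k}\Phi_i\xi_i+G,\qquad \Phi_i:=C_0|\epsilon_i|(t\Omega)^{-1/2}\Psi(Z_i).$$

With $P=\Psi^T\Psi$, we have

$$\operatorname{tr}M_i\lesssim t^{-1}\epsilon_i^2\operatorname{tr}P(Z_i),\qquad \operatorname{tr}M_i^2\lesssim t^{-2}\epsilon_i^4\operatorname{tr}P(Z_i)^2.$$

Let $b_0$ be the largest value of $\sum_{i\le k:\,Z_i\in A}\epsilon_i^2$ over the dyadic intervals $A$ of length $2^{-l}$. For $u\in\mathcal H_l$ we have $\sum_i\epsilon_i^2|u(Z_i)|^2\le b_02^l\|u\|_2^2$. Hence Proposition 1 applies with $b=1+Cb_0$.

Since $k2^{-l}\le2$, each sum defining $b_0$ has a bounded moment generating function at $1/4$. Leaving out observation $i$, we get $\mathrm E(b\,|\,Z_i,\epsilon_i)\lesssim\epsilon_i^2+\log(2t)$.

Let $V$ be the conditional covariance of $\sum_i\Phi_i\xi_i$, so that $\mathrm EV=(k/t)I$. Changing the reference law from $\mathrm N(0,I+V)$ to $\mathrm N(0,I+\mathrm EV)$ adds exactly the relative entropy between these two normal laws. This is at most $\|V-\mathrm EV\|_F^2$, because $x-1-\log x\le(x-1)^2$ for $x\ge1/2$. By independence, $\mathrm E\|V-\mathrm EV\|_F^2\le\sum_i\mathrm E\operatorname{tr}M_i^2$.

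Take $J=\lceil\log_2(2t)\rceil$, and remove the conditioning by convexity of relative entropy. This gives

$$\kappa_d\lesssim \frac{\log^3(2t)}{t}\Big(d+\int\operatorname{tr}P^2\Big).$$

Lemma 3 now yields (7).

*Step 2: one coupling for all directions.* Let $Q\succeq0$ be an operator on $\mathcal H_l$, with eigenvalues $q_1\ge q_2\ge\cdots$ and orthonormal eigenvectors $e_1,e_2,\dots$. Let $y$ be the coordinate vector of $S_k+N_t$ in this basis. Write $\mathrm{Cov}(y)=TT^T$ with $T$ lower triangular, and put $y':=T^{-1}y$. By triangularity, the first $d$ coordinates of $y'$ have relative entropy $\kappa_d$ with respect to $\mathrm N(0,I_d)$.

Talagrand's inequality [21] states that the quantile coupling of a law $\mu$ on $\mathbb R$ with $\mathrm N(0,1)$ has mean squared error at most $2\,\mathrm{KL}(\mu\|\mathrm N(0,1))$. Apply it successively to the law of each $y'_a$ given the preceding coordinates. This produces a standard normal vector $\zeta$. By the chain rule,

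$$\sum_{a\le d}\mathrm E(y'_a-\zeta_a)^2\le2\kappa_d\quad\text{for every }d.$$

Since $T$ is triangular and $\|T\|^2\lesssim t$, it follows that $\sum_{a\le d}\mathrm E(y-T\zeta)_a^2\lesssim t\kappa_d$. Summation by parts and (7) give

$$\mathrm E\langle y-T\zeta,Q(y-T\zeta)\rangle\lesssim\log^3(2t)\sum_aq_a\|e_a\|_*^2=\log^3(2t)\operatorname{tr}(QD), \tag{8}$$

where $D\succ0$ represents the quadratic form $\|\cdot\|_*^2$ on $\mathcal H_l$.

Consider the matrices $D^{-1/2}\mathrm E\{(y-\widetilde y)(y-\widetilde y)^T\}D^{-1/2}$, where $(y,\widetilde y)$ ranges over couplings of the projections of $S_k+N_t$ and $N_{k+t}$ on $\mathcal H_l$. They form a bounded convex set. By (8), each positive semidefinite matrix of trace one has inner product $O(\log^3(2t))$ with some member of this set. The minimax theorem therefore gives a member whose largest eigenvalue is $O(\log^3(2t))$.

Extend this coupling to the whole processes by conditional sampling. Under any extension, $u-\Pi_lu$ contributes a mean squared error of order at most $t\|u-\Pi_lu\|_2^2\le2\|u\|_*^2$. Thus

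$$\mathrm E\{(S_k+N_t)(u)-N_{k+t}(u)\}^2\lesssim\log^3(2t)\|u\|_*^2\quad\text{for all }u. \tag{9}$$

*Step 3: doubling.* Replace the first summand of $S_m$ by an independent $N_1$. The mean squared error is $O(\|u\|_2^2)$. For $t=1,2,4,\dots$ below $m$, use (9) with $k=t\wedge(m-t)$ to pass from $N_t+S_{m-t}$ to $N_{t+k}+S_{m-t-k}$. The remaining independent summands are left unchanged.

Glue these $O(\log(2m))$ couplings together and apply Minkowski's inequality. The total mean squared error is $O(\log^5(2m)\|u\|_*^2)$. Finally, sample the observations given their score. $\square$

**Proof of Proposition 3)** Note that $n\eta_\infty\gtrsim L$. Also $\eta_\infty=o(1/L)$, by (3) and $n\eta_2\ge L$.

Let $\pi_k:=\mathrm P(Z_1\in A_k)\asymp1/L$. Condition on the interval that contains each $Z_i$, and let $n_k$ be the count in $A_k$. These labels are ancillary. Split the observations in $A_k$ into at most $n_k/m_0+1$ blocks of size at most

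$$m_0:=\lfloor c/(\eta_\infty\log n)\rfloor.$$

Consider a block of size $m$ in $A_k$. After rescaling $A_k$ to $[0,1]$, its design satisfies Assumption D with $K^2$ in place of $K$. Proposition 2 couples it with the experiment (2) on $A_k$, with $m/\pi_k$ in place of $n$. The quadratic terms in (4) have the same mean, and the variance of the random one is $O(m\rho_k^4)$. Since $m\rho_k^2\le1$,

$$\mathrm E(\ell_u-\ell'_u)^2\lesssim(\log n)^5\rho_k(u)^2.$$

Put $x:=4\log n$, so that $x\rho_k\to0$ uniformly. For small $c$, Assumption D gives

$$\mathrm Ee^{x\ell_u}\le\big[\mathrm E\exp\{x^2(X_1^Tu(Z_1))^2/2\}\big]^m\le\exp(Cmx^2\rho_k^2)\le n,$$

where the expectations refer to the design of the block. Hence $\mathrm E(e^{\ell_u};\ell_u>1)\le e^{1-x}n\lesssim n^{-3}$. The same bound holds for $\ell'_u$. Splitting (5) according to whether $\ell_u\vee\ell'_u\le1$, we obtain

$$H_u^2\le\frac e4\mathrm E(\ell_u-\ell'_u)^2+\mathrm E(e^{\ell_u};\ell_u>1)+\mathrm E(e^{\ell'_u};\ell'_u>1)\lesssim(\log n)^5\rho_k^2+n^{-3}.$$

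Couple the blocks independently, sum over them, and average over the counts. The total is bounded by a constant times

$$(\log n)^5\Big(\frac n{Lm_0}+1\Big)\sum_k\rho_k^2+n^{-2}\lesssim(\log n)^6n\eta_\infty\eta_2+n^{-2}.$$

By sufficiency, the Gaussian blocks in $A_k$ are together equivalent to observing

$$(n_k/\pi_k)^{1/2}\Gamma^{1/2}u\,dz+dW\quad\text{on }A_k.$$

The experiment $\mathcal W_{n'}$, supplemented by independent labels, has the same form with $n'$ in place of $n_k/\pi_k$. Since $\mathrm E(\sqrt{n_k}-\sqrt{n'\pi_k})^2\le1$, the squared Hellinger distance between the two is at most

$$\sum_k\pi_k^{-1}\|u1_{A_k}\|_\Gamma^2\lesssim L\eta_2\lesssim n\eta_\infty\eta_2. \qquad\square$$

**Proof of Theorem 1)** Condition (3) implies $\log(np)=o(n)$, and then $s^2\log^2(np)/n\to0$. Thus Proposition 4 applies. Put $n_1:=\lfloor n/2\rfloor$ and $n_2:=n-n_1$, and consider the three experiments

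$$\mathcal R_{n_1}\otimes\mathcal R_{n_2},\qquad \mathcal R_{n_1}\otimes\mathcal W_{n_2},\qquad \mathcal W_{n_1}\otimes\mathcal W_{n_2}.$$

Consecutive experiments share a factor. Compute $\widehat g$ from that factor. In the other factor, subtract $X_i^T\widehat g(Z_i)$ from each response, or $\widehat g\,dz$ from $dU$. Given the shared factor, the parameter becomes $g-\widehat g$, which lies in $\mathcal U(C_1)$ with probability tending to one uniformly. Apply the kernel of Proposition 3 and add $\widehat g$ back.

This works in both directions, so consecutive experiments are at distance $o(1)$. The first is $\mathcal R_n$, and the last is equivalent to $\mathcal W_n$ by sufficiency. $\square$

**Proof of Theorem 2)** In each case we choose a prior that gives $\mathcal G$ mass $1-o(1)$, and an event that depends on $g$ and the regression data. The event will have probability $1-o(1)$ for the true data, and probability $o(1)$, uniformly in the kernel, for data simulated from $U$. This proves the assertion. Note that simulated data are independent of $g$ given $U$.

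Fix a nonzero smooth function $\varphi$ supported in $(0,1)$.

*(a)* We compare posterior concentration, in the spirit of [10]. By restricting the parameter set, we may take $s=\lceil n^{1/2-1/(2\alpha+1)}\log n\rceil$. Put $L_1:=\lfloor c(n/\log n)^{1/(2\alpha+1)}\rfloor$ and $d:=sL_1$. Since $\alpha>1/2$,

$$d^2/(n\log n)\to\infty,\qquad d\lesssim\sqrt n\log n.$$

Consider the $d$-dimensional space obtained by placing the functions $\varphi(L_1z-k)$, $0\le k<L_1$, in the first $s$ coordinates. On each of the $L_1$ intervals, choose a basis orthonormal for $n\langle\cdot,\cdot\rangle_\Gamma$. Give the coefficient vector $\theta$ the prior $\mathrm N(0,I_d)$. The coefficient of each original function has variance $O(L_1/n)$, so their maximum is at most $C(L_1\log n/n)^{1/2}$ with probability tending to one. For small $c$, this implies $g\in\mathcal G$.

Write $Y_i=x_i^T\theta+\epsilon_i$, so that $\mathrm Ex_ix_i^T=I/n$. Given $Z_i$, the vector $x_i$ is supported on one block of $s$ coordinates, and is sub-Gaussian at scale $(L_1/n)^{1/2}$. Put $y_i:=x_ix_i^T-I/n$ and $\Xi:=\sum_iy_i$. We have $\operatorname{tr}\Xi=O_p(d/\sqrt n)$, since $\mathrm E|x_i|^4\lesssim d^2/n^2$. Moreover, with probability tending to one,

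$$\|\Xi\|\lesssim(d\log n/n)^{1/2},\qquad \|\Xi\|_F^2\ge d^2/(2n). \tag{10}$$

The first bound follows from Bernstein's inequality and a net of size $9^s$ in each block. For the second, the Cauchy–Schwarz inequality gives

$$\sum_i\|y_i\|_F^2\ge\frac1n\Big(\sum_i|x_i|^2\Big)^2-\frac2n\sum_i|x_i|^2=\{1+o_p(1)\}\frac{d^2}n.$$

The cross terms $\sum_{i\ne i'}\operatorname{tr}(y_iy_{i'})$ have mean zero and variance at most $2n^2\mathrm E(x_1^Tx_2)^4\lesssim L_1d^2/n^2=o(d^4/n^2)$. This proves (10).

Let $\Xi_+$ be the positive part of $\Xi$. Then $2\operatorname{tr}\Xi_+\ge\|\Xi\|_F^2/\|\Xi\|+\operatorname{tr}\Xi$. By (10), $\operatorname{tr}\Xi_+/\sqrt d\to\infty$ in probability.

Let $P$ be the projection onto the range of $\Xi_+$, and let $\nu$ be its rank. Let $\widehat\theta$ be the posterior mean in the regression, and put $T:=|P(\theta-\widehat\theta)|^2$. Given the true data, $\theta-\widehat\theta\sim\mathrm N(0,(2I+\Xi)^{-1})$. When $\|\Xi\|\le1$, the conditional mean of $T$ is at most $\nu/2-\operatorname{tr}\Xi_+/6$, and its conditional variance is at most $d$. Hence

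$$\{T\le\nu/2-\omega_n\sqrt d\}$$

has probability tending to one if $\omega_n\to\infty$ slowly enough.

Given $U$ and the simulated data, $\theta$ is normal with covariance $I/2$. Then $2T$ is a noncentral $\chi^2_\nu$ variable, and so is stochastically at least $\chi_\nu^2$. The same event therefore has probability at most $\omega_n^{-2}$.

*(b)* Put $\lambda:=\log p$, $h:=(\lambda/n)^{1/(2\alpha+1)}$ and $m:=\lceil nh\rceil$. The assumptions give $m/\lambda\to\infty$ and $s^2\lambda^2/m\to\infty$. Replace $s$ by $s\wedge\lfloor m/\lambda\rfloor$. Then $s\lambda\le m$, and still $s\to\infty$ and $s^2\lambda^2/m\to\infty$.

Let $\psi(z):=ch^\alpha\varphi(z/h)$ and $\Omega:=n\int\psi^2\Gamma$. The eigenvalues of $\Omega$ are of order $c^2\lambda$, so each row has $O(n^8)$ entries exceeding $n^{-3}$ in absolute value. A greedy selection gives disjoint sets $T_1,\dots,T_s$, each of size $\lfloor\sqrt p\rfloor$, such that $|\Omega_{jk}|\le n^{-3}$ for distinct $j,k$ in their union. Choose $j_a$ uniformly from $T_a$, independently in $a$. Set $g_{j_a}=\psi$, and set the other components to zero. For small $c$, we have $g\in\mathcal G$.

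*The white noise posterior.* Put $t_j:=n\int\psi\,(\Gamma\,dU)_j$. The off-diagonal entries of $\Omega$ change the log-likelihood by at most $1/n$. Thus the posterior is at most twice the product measure $\bigotimes_a\nu_a$, where

$$\nu_a(j)\propto\exp(t_j-\Omega_{jj}/2),\qquad j\in T_a.$$

With probability tending to one, $|t_j|+\Omega_{jj}\le Cc\lambda$ for all $j\in\bigcup_aT_a$, with $C$ independent of $c$. For small $c$, every atom of every $\nu_a$ is then at most $1/m$. Such a measure is a mixture of uniform distributions on sets of size $m$. We now fix $c$.

*The event.* Keep the observations with $Z_i\le h$. Let $Y$ be their response vector, and put $v_j:=(\psi(Z_i)X_{i,j})_i$. For a set $T$ of $m$ covariates, put $C_T:=m^{-1}\sum_{j\in T}v_jv_j^T$. Our event consists of the following inequalities, where $\gamma_n\to0$ slowly:

$$|Y|^2\le Cm,\qquad \max_T\|C_T\|\le\frac{C\lambda^2}m,\qquad \max_T\|C_T\|_F^2\le\frac{C\lambda^2(\lambda^2+m)}{m^2}, \tag{11}$$

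$$Y^T\sum_av_{j_a}\ge c_1s\lambda,\qquad \sum_{a\ne a'}v_{j_a}^Tv_{j_{a'}}\le\gamma_n\frac{s^2\lambda^2}m. \tag{12}$$

*True data.* Condition on $g$, and note that $\sup\psi^2\lesssim\lambda/m$. Both $|\sum_av_{j_a}|^2$ and $\sum_a|v_{j_a}|^2$ have means of order $s\lambda$ and standard deviations $O(s\lambda/\sqrt m)$. Their means differ by at most $1/n$. The noise contributes $O_p(\sqrt{s\lambda})$ to $Y^T\sum_av_{j_a}$. Since $s\lambda/\sqrt m=o(s^2\lambda^2/m)$, (12) holds with probability tending to one. So does the first bound in (11), because $|Y|^2$ has mean and variance $O(m)$.

For the other bounds, condition on the $Z_i$. With probability tending to one, $O(m)$ observations are kept. Let $X_T$ have columns $(m/\lambda)^{1/2}v_j$, $j\in T$. For $\|D\|_F=1$, the variable $\operatorname{tr}(D^TX_T)$ has mean $O(\sqrt m)$ and sub-Gaussian fluctuations of constant scale. Matrices $D$ of rank at most $\lceil\lambda\rceil$ and unit Frobenius norm have a $1/4$-net of size $e^{Cm\lambda}$ [4, Lemma 3.1]. There are at most $e^{m\lambda}$ sets $T$.

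By a union bound, with probability tending to one the largest $\lceil\lambda\rceil$ squared singular values of every $X_T$ sum to $O(m\lambda)$. Each remaining squared singular value is then $O(m)$. As $C_T=\lambda m^{-2}X_TX_T^T$, (11) follows.

*Simulated data.* Fix any data satisfying (11), and draw $j_a\sim\nu_a$ independently. Let $\mu_a$ and $V_a$ be the mean and covariance of $v_{j_a}$, and put $\mu:=\sum_a\mu_a$. By convexity, $V_a+\mu_a\mu_a^T$ satisfies both matrix bounds in (11). In particular, $Y^T\sum_av_{j_a}$ has variance $O(s\lambda^2)$.

If $Y^T\mu<c_1s\lambda/2$, the first inequality in (12) has probability $O(1/s)$.

Otherwise $|\mu|^2\gtrsim s^2\lambda^2/m$. The sum in the second inequality then has mean $|\mu|^2-\sum_a|\mu_a|^2\ge|\mu|^2/2$. Its variance is

$$4\sum_a(\mu-\mu_a)^TV_a(\mu-\mu_a)+2\sum_{a\ne a'}\operatorname{tr}(V_aV_{a'})\lesssim\frac{s\lambda^2}m|\mu|^2+\frac{s^2\lambda^2(\lambda^2+m)}{m^2}\lesssim|\mu|^4\Big(\frac1s+\frac m{s^2\lambda^2}\Big).$$

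By Chebyshev's inequality, the second inequality in (12) has probability $o(1)$. Both bounds are uniform in the data, and hence in the kernel. $\square$

# Supplement

## S.1 Technical proofs

**Proof of Lemma 1)** (a) This is the usual variational argument; compare [23]. The Donsker–Varadhan inequality gives, for every $v$,

$$v^T\mathrm E(\xi|F)-|v|^2/2\le\mathrm{KL}(P_{\xi|F}\|P_\xi).$$

Take $v=\mathrm E(\xi|F)$ and average.

(b) Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $M$, and put $\mu_{p+1}:=0$. Let $P_a$ project onto the first $a$ eigenvectors. With independent noises $G_a$, put

$$Y_a(t):=\sqrt t\,P_a\xi+G_a,\qquad Y_a:=Y_a(\mu_a-\mu_{a+1}).$$

Both $(Y_a)_{a\le p}$ and $\Phi\xi+G$ have a sufficient statistic for $\xi$ with law $\mathrm N(M\xi,M)$. They therefore have the same mutual information with $F$. By the chain rule, it equals

$$\sum_a\{\mathrm I(\xi;Y_a\,|\,Y_{<a})-\mathrm I(\xi;Y_a\,|\,Y_{<a},F)\}.$$

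For a square-integrable vector $X$, the derivative in $t$ of $\mathrm I(X;\sqrt tX+G)$ is half the minimum mean squared error of estimating $X$ from $\sqrt tX+G$ [9]. Apply this conditionally to both terms. The difference of the two errors is at most

$$D_a(t):=\mathrm E|P_a\mathrm E(\xi\,|\,F,Y_{<a},Y_a(t))|^2.$$

Hence

$$\mathrm I(F;\Phi\xi+G)\le\frac12\sum_a\int_0^{\mu_a-\mu_{a+1}}D_a(t)\,dt.$$

Substitute $x=\mu_a-t$. Since $\mathrm{Cov}(\xi)\preceq I$, we have $D_a(t)\le a$, which is the number of eigenvalues exceeding $x$. Also, $(Y_{<a},Y_a(t))$ is a Gaussian observation of $\xi$ with information matrix $(M-xI)_+$. Its mutual information with $\xi$, given $F$, is at most $\frac12\operatorname{tr}(M-xI)_+$. By (a),

$$D_a(t)\le2\,\mathrm I(F;\xi)+\operatorname{tr}(M-xI)_+.$$

Use this last bound for $x\le1/8$, and the bound $D_a(t)\le a$ for $x>1/8$. We obtain

$$\mathrm I(F;\Phi\xi+G)\le\tfrac18\mathrm I(F;\xi)+\tfrac14\operatorname{tr}M^2+\tfrac12\operatorname{tr}(M-I/8)_+.$$

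Finally, $(\mu-1/8)_+\le2\mu^2$. $\square$

**Proof of Lemma 2)** We construct a Markov chain in which $\xi$ is repeatedly observed and resampled, at decreasing signal strength. Let $\xi^J$ have the law of $\xi$. For $j=J,\dots,0$, put

$$Y^j:=2^{j/2}\Phi\xi^j+G^j,$$

with a new noise $G^j$. Then draw $\xi^{j-1}$ from the conditional law of $\xi^j$ given $Y^j$. The pairs $(\xi^{j-1},Y^j)$ and $(\xi^j,Y^j)$ have the same law.

Define $r_j(\xi^j):=\mathrm E(\xi^J|\xi^j)$ and $h_j(Y^j):=\mathrm E(\xi^J|Y^j)$. The Markov property gives

$$r_J(x)=x,\qquad h_j(Y^j)=\mathrm E\{r_j(\xi^j)|Y^j\},\qquad r_{j-1}(x)=\mathrm Eh_j(2^{j/2}\Phi x+G). \tag{S.1}$$

Put $\iota_j:=\mathrm I(\xi^J;Y^j)$. Then $\iota_J\le2^{J-1}\operatorname{tr}M$. For $j<J$, data processing gives $\mathrm I(\xi^J;\xi^j)\le\iota_{j+1}$. Thus Lemma 1(b) yields

$$\iota_j\le\tfrac18\iota_{j+1}+\tfrac54\,4^j\operatorname{tr}M^2.$$

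Iterating, we find

$$\iota_j\lesssim4^j\tau_j^2,\qquad \tau_j^2:=\operatorname{tr}M^2+2^{j-2J}\operatorname{tr}M.$$

By Lemma 1(a), $\mathrm E|h_j|^2\le2\iota_j$. Now separate the eigenvalues of $2^jM$ that exceed one from the others. Since $\mathrm{Cov}(h_j)\preceq I$, we get $2^j\mathrm E|\Phi h_j|^2\le4^j\operatorname{tr}M^2+\mathrm E|h_j|^2$. Consequently,

$$\mathrm E|h_j|^2\lesssim4^j\tau_j^2,\qquad \mathrm E|\Phi h_j|^2\lesssim2^j\tau_j^2. \tag{S.2}$$

Fix $j$, and write $G=2^{-j/2}G'+(1-2^{-j})^{1/2}G''$ with independent standard normal vectors $G'$ and $G''$. Then $Y:=\Phi\xi+G$ is a function of $2^{j/2}\Phi\xi+G'$ and $G''$. By (S.1),

$$\mathrm E\{r_j(\xi)|Y\}=\mathrm E\{h_j(2^{j/2}\Phi\xi+G')\,|\,Y\}.$$

Given $\xi$, expand the function on the right in Hermite polynomials of $G'$. Its constant term is $r_{j-1}(\xi)$. Conditioning first on $(\xi,G)$ replaces $G'$ by $G$ and multiplies the term of degree $\nu$ by $2^{-j\nu/2}$. Therefore

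$$\mathrm E\{r_j(\xi)|Y\}=\mathrm E\{r_{j-1}(\xi)+A_j(\xi)G+q_j(\xi,G)\,|\,Y\},$$

where $q_j$ contains only terms of degree at least two. Orthogonality of the expansion and (S.2) give

$$\mathrm E\|\Phi A_j\|_F^2\le2^{-j}\mathrm E|\Phi h_j|^2\lesssim\tau_j^2,\qquad \mathrm E|q_j|^2\le4^{-j}\mathrm E|h_j|^2\lesssim\tau_j^2.$$

Sum over $j$, and put $r:=r_{-1}$, $A:=\sum_jA_j$ and $q:=\sum_jq_j$. This proves (6). We also have $\mathrm E|\Phi r|^2\le\mathrm E|\Phi h_0|^2\lesssim\tau_0^2$. The stated bound follows from Minkowski's inequality and

$$\Big(\sum_{j=0}^J\tau_j\Big)^2\lesssim J^2\operatorname{tr}M^2+2^{-J}\operatorname{tr}M. \qquad\square$$

**Proof of Lemma 3)** This is an inequality of Lieb–Thirring type, and we use the argument of Rumin [20].

For a unit vector $v$, the functional $u\mapsto v^T(\Pi_lu)(z)$ has norm $2^{l/2}$. Bessel's inequality gives $\sum_a\{v^T(\Pi_le_a)(z)\}^2\le2^l$.

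Let $v$ be a unit eigenvector of $P(z)$ with eigenvalue $\mu$. If $\mu<4$, then $\mu^2\le4\mu$. Otherwise choose $l$ with $\mu/8<2^l\le\mu/4$. The triangle inequality then gives $\sum_a\{v^T(e_a-\Pi_le_a)(z)\}^2\ge\mu/4$. In both cases,

$$\mu^2\le4\mu+32\sum_{l\ge0}2^l\sum_a\{v^T(e_a-\Pi_le_a)(z)\}^2.$$

Sum over an eigenbasis of $P(z)$ and integrate over $z$. $\square$

**Proof of Proposition 4)** Let $u$ be the difference of two elements of $\mathcal G$, and let $A$ be an interval of length $1/J$. On $A$, each nonzero component of $u$ is a polynomial of degree at most $r$ plus a remainder whose $\rho_A$ norm is $O(J^{-\alpha})$. Equivalence of norms on polynomials of degree at most $r$ gives

$$\rho_A(u)^2\lesssim J\int_A|u|^2+sJ^{-2\alpha}. \tag{S.3}$$

Put $L':=\lceil\{n/\log(np)\}^{1/(2\alpha+1)}\rceil$, and consider the partitions into $J=L'$ and $J=L$ equal intervals. In both cases $s\log(np)=o(n/J)$. Let $g^J$ be the piecewise Taylor polynomial of $g$, so that $\sup|g-g^J|^2\lesssim sJ^{-2\alpha}$.

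In $\mathcal R_{n'}$, put $\|u\|_n^2:=(n')^{-1}\sum_i\{X_i^Tu(Z_i)\}^2$. In $\mathcal W_{n'}$, put $\|u\|_n:=\|u\|_\Gamma$. With probability tending to one,

$$\|u1_A\|_n^2\asymp\int_A|u|^2,\qquad \|(g-g^J)1_A\|_n^2\lesssim sJ^{-2\alpha-1} \tag{S.4}$$

for every interval $A$ of the partition and every polynomial $u$ of degree at most $r$ with at most $2s$ nonzero components. This is immediate in $\mathcal W_{n'}$. In $\mathcal R_{n'}$, Bernstein's inequality gives failure probability $O(e^{-cn/J})$ for each fixed function and any fixed relative accuracy. A union bound over intervals, supports and nets of fixed radius involves only $e^{Cs\log(np)}$ functions.

Suppose that $\widehat u$ maximizes the likelihood over a union of $e^x$ subspaces of dimension at most $d$, and that $u^*$ belongs to this union. The basic inequality for least squares and the $\chi^2$ tail bound give, with probability at least $1-n^{-2}$,

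$$\|\widehat u-u^*\|_n^2\lesssim\|g-u^*\|_n^2+(d+x+\log n)/n.$$

We apply this twice. First, fit an $s$-sparse polynomial separately on each of the $L'$ intervals. Second, fit a piecewise polynomial on the $L$ intervals, with a common support of size $s$. By (S.4), the two fits $\widehat u_1$ and $\widehat u_2$ satisfy

$$\max_A L'\int_A|\widehat u_1-g|^2\le C\eta_\infty,\qquad \|\widehat u_2-g\|_2^2\le C\eta_2 \tag{S.5}$$

with probability tending to one, uniformly in $g$. Here $A$ ranges over the $L'$ intervals.

Fix a sequence that is dense in $\mathcal G$ for the supremum norm. Let $\widehat g$ be its first element that satisfies (S.5) in place of $g$, with $2C$ in place of $C$. If there is none, put $\widehat g=0$.

On the event (S.5) such an element exists, and $u:=g-\widehat g$ satisfies $L'\int_A|u|^2\lesssim\eta_\infty$ and $\|u\|_2^2\lesssim\eta_2$. Inequality (S.3) with $J=L'$ gives $\sup|u|^2\lesssim\eta_\infty$. With $J=L$, it then gives $\max_k\rho_k(u)^2\lesssim\eta_\infty$ and $L^{-1}\sum_k\rho_k(u)^2\lesssim\eta_2$. Thus $u\in\mathcal U(C_1)$ for a suitable constant $C_1$. $\square$
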